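\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates of Convergence for One-Cut Unitary Ensembles\\ under Arbitrary Monotone Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cai and Taljan compared eigenvalue counts with their limits in the $L^1$-Wasserstein distance. They obtained the rates $N^{-1}$ in the GUE bulk, $N^{-2}$ at the LUE hard edge and $N^{-2/3}$ at the GUE, LUE and JUE soft edges, and conjectured that these are optimal on every fixed window. We prove that they are, even if any increasing change of variable may be used as the scaling. We also find the best rate over all such scalings, on fixed windows, for regular one-cut ensembles with a fixed, suitably normalized analytic potential. In the bulk it is always $N^{-1}$. At an edge it is attained by a M\"obius map and can beat the classical rate. With two soft edges it is $N^{-2/3}$, $N^{-4/3}$ or $N^{-2}$, and an explicit quartic potential has rate $N^{-2}$. The GUE conditioned to be positive definite has rate $N^{-4}$ at its hard edge. In this class, arbitrarily high powers can occur exactly when the opposite edge is hard with exponent $\pm\frac12$.
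\end{abstract}

\section{Introduction}

\subsection{Rates of Convergence and the Choice of Scaling}

A rate of convergence (ROC) in random matrix theory depends on how the eigenvalues are scaled. Careful centering improves the soft edge rate of the Laguerre Unitary Ensemble (LUE) from $N^{-1/3}$ to $N^{-2/3}$ \cite{EK}. A small dilation improves its hard edge rate from $N^{-1}$ to $N^{-2}$ \cite{B1}. For the Jacobi ensemble (JUE), Johnstone \cite{J} uses a scaling that is not affine.

Cai and Taljan \cite{CT} proved Wasserstein ROCs for the eigenvalue counts of these ensembles and of the Gaussian ensemble (GUE). They conjectured that their powers of $N$ are optimal, and suggested that the power $2/3$ is intrinsic to the Liouville--Green transformation behind their soft edge estimates. Given the history above, a lower bound should cover every scaling, so we allow all increasing maps. We then ask how much of the answer is special to the classical weights.

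\subsection{Determinantal Point Processes}

A determinantal point process (DPP) with kernel $K$ has correlation functions $\det(K(x_i,x_j))$. We write $\cN(A)$ for its number of points in $A$. Put $f\wedge g=f_1g_2-f_2g_1$ for $f,g\in\mathbb C^2$. Let $e_{ab}$ be the $2\times2$ matrix units, $\id$ the identity, and
\[
\sigma_1=e_{12}+e_{21},\qquad \sigma_3=e_{11}-e_{22},\qquad \Lambda(x)=e_{12}+xe_{21}.
\]
The three limit processes have kernels
\begin{equation}\label{K}
K(x,y)=\frac{\psi(x)\wedge\psi(y)}{x-y},\qquad \psi'=U\psi,
\end{equation}
and each is observed on a fixed nondegenerate window $I$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\hline
 & $\psi$ & $U$ & $I$\\ \hline
sine & $\pi^{-1/2}(\sin\pi x,\cos\pi x)$ & $\pi(e_{12}-e_{21})$ & $[-s,s]$\\
Airy & $(\Ai,\Ai')$ & $\Lambda$ & $[s,\infty)$\\
Bessel & $(f,-xf')$, $f=J_\alpha(2\sqrt{-x})$ & $-x^{-1}(\Lambda+\frac{\alpha^2}4e_{21})$ & $[-s,0)$\\ \hline
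\end{tabular}
\end{center}
Our Bessel process is the image of the usual one under $t\mapsto-t/4$, so that both kinds of edge are right edges. In all three cases $\rho(x):=K(x,x)$ is positive on $I$.

\subsection{Regular One-Cut Ensembles}

Let $E$ be $\mathbb R$, $(-\infty,1]$, $[-1,\infty)$ or $[-1,1]$. Each of $\pm1$ is a \textbf{hard edge} if it is an endpoint of $E$, and a \textbf{soft edge} otherwise. Put $\nu=3$ if the edge $1$ is soft and $\nu=1$ if it is hard. Define $\nu'$ in the same way at $-1$, and let $\bar\nu=(\nu+\nu')/2$. The eigenvalues have joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i\omega(x_i)$ on $E^N$, where
\begin{equation}\label{weight}
\omega(x)=(1-x)^\alpha(1+x)^\beta e^{-nV(x)},\qquad n=N+\frac{\alpha+\beta}2 .
\end{equation}
The exponents $\alpha,\beta>-1$ are fixed, and the exponent at a soft edge is $0$. The potential $V$ is independent of $N$ and real analytic near $E$, and $V(x)/\log|x|\to\infty$ at the infinite ends of $E$. The eigenvalues form a DPP with the Christoffel--Darboux kernel $K_N$.

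The ensemble is \textbf{regular} if two conditions hold. First, the equilibrium measure of $V$ on $E$ is
\begin{equation}\label{mu}
\mu(dx)=h(x)(1-x)^{\nu/2-1}(1+x)^{\nu'/2-1}\,dx,\qquad -1<x<1,
\end{equation}
with $h$ analytic and positive on $[-1,1]$. Second, $2\int\log|x-y|\,\mu(dy)-V(x)$, which equals a constant $l$ on $[-1,1]$, is less than $l$ on the rest of $E$.

The \textbf{contact order} $m\ge1$ is the order of the zero at $x=1$ of
\[
(1+x)^{\bar\nu}h(x)-2^{\bar\nu}h(1).
\]
It is finite because this function does not vanish at $-1$. In the variable $w=(x-1)/(x+1)$ we have
\begin{equation}\label{muw}
\mu(dx)=\tfrac12(1+x)^{\bar\nu}h(x)\,|w|^{\nu/2-1}\,dw,
\end{equation}
so $m$ measures how close $\mu$ is to a pure power law in $w$. If $h$ is constant, as for the GUE, then $m=1$.

\subsection{Qualitative Statement of Results}

A \textbf{scaling} is a continuous, strictly increasing map $T:I\to E$. At the right edge we require $\sup T(I)=\sup E$. In the bulk we require $T(0)$ to lie in a fixed nonempty compact subset of $(-1,1)$. The best possible error is
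\[
\Delta_N=\inf_T\ \sup_{A\subset I\text{ Borel}}W_1\big(\cN_N(T(A)),\cN_\infty(A)\big).
\]
Here $W_1$ is the $L^1$-Wasserstein distance, $\cN_N$ counts eigenvalues and $\cN_\infty$ counts points of the limit process.

We determine the order of $\Delta_N$. At an edge there are two obstructions to fast convergence. One is local and weakens as $m$ grows. The other comes from the opposite edge, and its order does not depend on the potential.

\subsection{Outline of Proof}

The upper bounds use \cite[Lemma 1.1]{CT}, which goes back to Meckes and Meckes \cite{MM}: for DPPs whose kernels are Hermitian and trace class on $L^2(A)$,
\begin{equation}\label{trace}
W_1(\cN(A),\widetilde\cN(A))\le\|K-\widetilde K\|_1 .
\end{equation}
The lower bounds need a different idea, because a scaling can make all expected counts exact. In a suitable coordinate, the first correction to $K$ will be
\[
L_X(x,y)=\frac{\psi(x)\wedge(X(y)-X(x))\psi(y)}{x-y}
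\]
for a traceless polynomial matrix $X$. On the other hand, a change of variable $x\mapsto x+\eps v(x)$ changes $K$ to first order by $\eps$ times
\[
\mathcal D_vK=v(x)\partial_xK+v(y)\partial_yK+\tfrac12(v'(x)+v'(y))K .
\]
Only infinitesimal M\"obius maps can cancel such a correction.

\begin{lemma}\label{rigid}
Let $I_0\subset I$ be a nondegenerate interval, $v\in C^1(I_0)$, $b$ a constant and $X$ a traceless polynomial matrix. If $L_X+bK+\mathcal D_vK=0$ on $I_0^2$, then $b=0$, $v$ is a polynomial of degree at most $2$, and $X+vU$ is constant.
\end{lemma}

\begin{proof}
The ratio $\psi_2/\psi_1$ is meromorphic on $\mathbb C$ with infinitely many poles, so it is not algebraic. In particular $\mathcal M=\mathbb C(y)\psi_1(y)+\mathbb C(y)\psi_2(y)$ has dimension two over the rational functions. Put $k_x=K(x,\cdot)$ and $D=v\partial_y+v'/2$. The functions $k_x$, $\partial_xk_x$ and $L_X(x,\cdot)$ lie in $\mathcal M$, so the hypothesis gives $Dk_x\in\mathcal M$ for every $x\in I_0$.

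Choose $x_1,x_2,x_3\in I_0$ with the $\psi(x_i)$ pairwise nonparallel, and $c_i\ne0$ with $\sum c_i\psi(x_i)=0$. Then $\sum c_i(x_i-y)k_{x_i}=0$. Applying $D$ gives
\[
v\sum c_ik_{x_i}=\sum c_i(x_i-y)Dk_{x_i}\in\mathcal M .
\]
We have $\sum c_ik_{x_i}=\ell(y)\wedge\psi(y)/\prod(x_i-y)$, where $\ell$ is a polynomial vector and $\ell(x_i)$ is a nonzero multiple of $\psi(x_i)$. Take a second triple containing a point where $\ell\wedge\psi\ne0$. Its vector $\tilde\ell$ is not parallel to $\ell$ at that point, so the two sums form a basis of $\mathcal M$. Hence $v\mathcal M\subset\mathcal M$, that is, $v\psi=B\psi$ for a rational matrix $B$. The quadratic relation $\psi\wedge B\psi=0$ must be trivial. Thus $B$ is scalar and $v$ is rational.

Differentiating \eqref{K} gives
\[
\mathcal D_vK=L_{vU}+S_vK,\qquad S_v(x,y)=\frac{v'(x)+v'(y)}2-\frac{v(x)-v(y)}{x-y}.
\]
With $Y=X+vU$, the hypothesis becomes $\psi(x)\wedge[Y(y)-Y(x)+(b+S_v)\id]\psi(y)=0$. The bracket is rational, so it vanishes by the independence of $\psi_1,\psi_2$, used first in $y$ and then in $x$. Its trace gives $b+S_v=0$. Since $S_v=v'''(x)(x-y)^2/12+O(|x-y|^3)$, we get $b=0$ and $v'''=0$. Then $Y$ is constant.
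\end{proof}

Call $X$ \textbf{removable} if $X+vU$ is constant for some polynomial $v$ of degree at most $2$. In the Airy and Bessel cases, the form of $U$ shows that a removable $X$ satisfies
\begin{equation}\label{test}
X_{11}\text{ is constant},\qquad [x]X_{12}=[x^2]X_{21},
\end{equation}
where $[x^j]$ extracts a coefficient. (In the Bessel case $v(0)=0$, because $X$ is a polynomial.)

\begin{lemma}\label{lower}
Let $I_0$ be a nondegenerate compact interval in the interior of $I$, and let $t_0\in I_0$. Suppose that DPPs on the line have continuous real symmetric kernels
\[
\widetilde K_N=(1+b_N)\big(K+\eps_NL_X+o(\eps_N)\big)
\]
uniformly near $I_0^2$, where $0<\eps_N\to0$, $b_N\to0$ and $X$ is not removable. Let $T_N$ be continuous increasing maps with $T_N(t_0)\to t_0$. In the sine case assume $T_N(t_0)=t_0$. Then, with $A$ ranging over the subintervals of $I_0$,
\[
\liminf_{N\to\infty}\ \eps_N^{-1}\sup_AW_1\big(\widetilde\cN_N(T_N(A)),\cN_\infty(A)\big)>0 .
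\]
\end{lemma}

\begin{proof}
Suppose that the supremum $e_N$ is $o(\eps_N)$ along a subsequence. We first replace $T_N$ by a differentiable map. Let $F_N(t)$ and $F(t)$ be the signed expected counts between $t_0$ and $t$ for the two processes. Put $d_N=F_N(T_N(t_0))\to0$ and $S_N=F_N^{-1}\circ(F+d_N)$ on $I_0$. Since $W_1$ bounds the difference of means, $|F_N\circ T_N-F_N\circ S_N|\le e_N$. Therefore
\begin{equation}\label{3e}
W_1\big(\widetilde\cN_N(S_N(A)),\cN_\infty(A)\big)\le3e_N .
\end{equation}

Let $r_N=\eps_N+|b_N|+|d_N|$. Along a further subsequence, $(\eps_N,b_N,d_N)/r_N\to(a,b,d)\ne0$. Define
\[
v(t)=\frac1{\rho(t)}\Big(d-\int_{t_0}^t(aL_X+bK)(x,x)\,dx\Big).
\]
The definition of $S_N$ gives $S_N(t)=t+r_Nv(t)+o(r_N)$. The identity $S_N'=\rho/\widetilde K_N(S_N,S_N)$ then gives $S_N'=1+r_Nv'+o(r_N)$. So the process pulled back by $S_N$ has kernel
\[
K+r_NH+o(r_N),\qquad H=aL_X+bK+\mathcal D_vK,
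\]
uniformly on $I_0^2$.

For $0<z<1$ the function $k\mapsto(1-z)^k$ is $1$-Lipschitz on the nonnegative integers, and $\mathbb E(1-z)^{\cN_\infty(A)}=\det(1-zK_A)$. By the Fredholm series and Hadamard's inequality, the perturbation changes this determinant by
\[
-r_Nz\det(1-zK_A)\tr\big((1-zK_A)^{-1}H_A\big)+o(r_N).
\]
By \eqref{3e} the trace vanishes for all such $z$. Its coefficient of $z$ gives $\iint_{A\times A}KH=0$. Differentiating in both endpoints of $A$ yields $KH=0$. Hence $H=0$, because the zero set of $K$ is nowhere dense.

By Lemma \ref{rigid}, $b=0$ and $aX+vU$ is constant with $\deg v\le2$. As $X$ is not removable, $a=0$. So $d\ne0$, and $vU$ is constant with $v=d/\rho$. This is impossible in the sine case, where $d_N=0$. It is impossible in the other cases because $U_{21}/U_{12}$ is not constant.
\end{proof}

\section{Statement of Results}

\subsection{Exact Statements}

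We write $\Delta_N\asymp N^{-p}$ if $N^p\Delta_N$ lies between two positive constants for large $N$. The constants depend on the ensemble and on the fixed window. All our lower bounds remain true if $A$ ranges only over intervals.

\begin{theorem}\label{bulk}
(Bulk) For every regular ensemble, $\Delta_N\asymp N^{-1}$ in the bulk.
\end{theorem}

At the edge $1$, define $\lambda>0$, $q$ and $\delta$ by
\begin{gather*}
\lambda^{\nu/2}=2^{\bar\nu-1}\pi h(1)\,n,\qquad \delta=\frac q{n\sqrt\lambda},\\
q=\frac1{2^{\bar\nu+3}\pi h(-1)}\times
\begin{cases}2h'(-1)/h(-1)-\bar\nu&\text{if $-1$ is soft},\\ 4\beta^2-1&\text{if $-1$ is hard}.\end{cases}
\end{gather*}
Our coordinate is the M\"obius map
\begin{equation}\label{eta}
\eta(x)=\lambda\,\frac{x-1}{x+1}+\delta\quad\text{if $1$ is soft},\qquad
\eta(x)=\Big(1-\frac\delta2\Big)^2\lambda\,\frac{x-1}{x+1}\quad\text{if $1$ is hard}.
\end{equation}

\begin{theorem}\label{edge}
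(Soft and hard edges) For a regular ensemble with contact order $m$, at the edge $1$,
\[
\Delta_N\asymp N^{-p},\qquad p=\min\{2m/\nu,\ p_*\},
\]
where $p_*$ is given by
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
 & $-1$ soft & $-1$ hard, $\beta\ne\pm\frac12$ & $-1$ hard, $\beta=\pm\frac12$\\ \hline
$1$ soft & $2$ & $8/3$ & $\infty$\\
$1$ hard & $4$ & $4$ & $\infty$\\ \hline
\end{tabular}
\end{center}
This order is attained by any scaling that equals $\eta^{-1}$ on $I\cap(-\infty,\log N]$.
\end{theorem}

The next theorem contains the conjecture of \cite{CT}. The LUE has weight $x^ae^{-x}$ on $E=[0,\infty)$ and the JUE has weight $(1-x)^a(1+x)^b$ on $E=[-1,1]$, with $a,b\ge0$. The GUE and the LUE hard edge are first put in the form \eqref{weight} by an affine map.

\begin{theorem}\label{classical}
(GUE, LUE and JUE) We have $\Delta_N\asymp N^{-1}$ in the GUE bulk, and $\Delta_N\asymp N^{-2}$ at the LUE hard edge with $a$ fixed. We have $\Delta_N\asymp N^{-2/3}$ at the right edge of the GUE, of the LUE when $a/N$ has a limit in $[0,\infty)$, and of the JUE when $a/N$ has a limit in $(0,\infty)$ and $b/N$ has a limit in $[0,\infty)$.
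\end{theorem}

Every rate allowed by Theorem \ref{edge} occurs.

\begin{corollary}\label{all}
For each choice of $E,\alpha,\beta$ and each $m\ge1$, some polynomial $V$ gives a regular ensemble with contact order $m$. In particular, with two soft edges the possible values of $p$ are exactly $\frac23,\frac43,2$.
\end{corollary}

\begin{proof}
Take a polynomial $h_0$ of degree at most $m$ with $(1+x)^{\bar\nu}h_0=1+(x-1)^m+O((x-1)^{m+1})$. For large $C$, the polynomial $h_0+C(x-1)^{2m+2}$ is positive on $\mathbb R$. Let $h$ be its multiple for which \eqref{mu} has mass one.

Given any polynomial $h$ that is positive on $E$ and normalized in this way, set
\[
f(z)=\pm\pi h(z)(z-1)^{\nu/2-1}(z+1)^{\nu'/2-1},
\]
with the plus sign for $\nu=3$ and the minus sign for $\nu=1$. Let $V'/2$ be the polynomial part of $f$ at infinity. The boundary values of $f$ on $(-1,1)$ are $f_\pm=\pm i\pi\,d\mu/dx$, so $f=V'/2-\int(z-y)^{-1}\mu(dy)$. Also $f>0$ on $E\cap(1,\infty)$ and $f<0$ on $E\cap(-\infty,-1)$. Hence $V(x)-2\int\log|x-y|\,\mu(dy)$ is constant on $[-1,1]$ and increases away from it in $E$, at least linearly at infinity. These are the variational conditions that characterize the equilibrium measure, with strict inequality.
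\end{proof}

\begin{corollary}\label{examples}
(Two examples)

\noindent{\rm(a)} Take the weight $e^{-NV}$ on $\mathbb R$ with
\[
V(x)=\tfrac4{35}\,(3x^4-12x^3+13x^2+18x).
\]
Then $\Delta_N\asymp N^{-2}$ at the right edge. For fixed $t$, put $\lambda=(64N/35)^{2/3}$ and $t'=t+9/(320\lambda^2)$. With $F_2$ the Tracy--Widom distribution function,
\[
\mathbb P\Big\{x_{\max}\le\frac{\lambda+t'}{\lambda-t'}\Big\}=F_2(t)+O(N^{-2}).
\]

\noindent{\rm(b)} Take the weight $y^\alpha e^{-y^2}$ on $(0,\infty)$, which for $\alpha=0$ gives the GUE conditioned to be positive definite. Then $\Delta_N\asymp N^{-4}$ at the hard edge. This rate of convergence to the usual Bessel process is attained in the variable
\[
\Big(\frac{8n}3+\frac1{24n}\Big)^2\frac y{\sqrt{8n/3}-y},\qquad n=N+\frac\alpha2 .
\]
\end{corollary}

\begin{proof}
(a) The preceding construction produces $V$ from $h=\frac8{35\pi}(3x^2-9x+8)$. The derivative of $(1+x)^3(3x^2-9x+8)$ is $15(1-x^2)^2$, so $m=3$. Also $q=-63/4096$, so $\delta=-9/(320\lambda^2)$. The last claim follows because $W_1$ bounds the difference of the probabilities of a zero count.

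(b) Put $y=\sqrt{2n/3}\,(1-x)$. Then $V=\frac23(1-x)^2$ on $(-\infty,1]$, which arises from $h=\frac2{3\pi}(2-x)$; this is the density of Dean and Majumdar \cite{DM}. The derivative of $(1+x)^2(2-x)$ is $3(1-x^2)$, so $m=2$. Here $\sqrt\lambda=4n/3$ and $q=-1/24$, and the displayed variable is $-4\eta$.
\end{proof}

\subsection{Comparison with Other Results}

The upper bounds in Theorem \ref{classical} are those of \cite{CT}, which uses \cite{EK,J,JM} at the soft edges. Correction terms for classical ensembles in particular scalings are computed in \cite{B2,FRS,FT}. Bornemann \cite{B2} also uses a nonlinear change of variable to simplify such terms. A nonzero correction proves sharpness for the scaling in which it is computed. The new content of Theorem \ref{classical} is that no other scaling does better.

The closest work is that of Liu, Mao and Zhang \cite{LMZ}. For one-cut polynomial potentials in affine scalings, they expand the soft and hard edge kernels to all orders, compute the first corrections, and obtain the rates $N^{-2/3}$ and $N^{-2}$. Their coefficient of $\Ai(x)\Ai'(y)+\Ai'(x)\Ai(y)$ in \cite[(2.6)]{LMZ} vanishes exactly when $m\ge2$, in agreement with Theorem \ref{edge}. We start from the same Riemann--Hilbert method, but must locate the first correction that no change of variable removes. This can occur at arbitrarily high order. To our knowledge the faster rates, the barriers $p_*$ and the lower bounds over all scalings are new.

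The bulk kernel formula below is, for convex potentials, that of \cite{KSSV}. Rates for the unfolded bulk kernel appear in \cite{SV}. Nishigaki \cite{N} found an $N^{-4}$ correction, in the cases he studied, for the ratio of the two smallest JUE eigenphases. That cancellation concerns one statistic. For counts at a JUE hard edge with fixed parameters, $m=1$, and Theorem \ref{edge} gives exactly $N^{-2}$.

\section{Proofs}

The following bound converts analytic estimates into trace norm estimates.

\begin{lemma}\label{analytic}
Let $B$ be analytic with $|B|\le c$ on $\{|x|,|y|\le2L\}$. If $A\subset[-L,L]$ and $f,g\in L^2(A)$, then the kernel $f(x)B(x,y)g(y)$ has trace norm at most $4c\|f\|_2\|g\|_2$ on $L^2(A)$.
\end{lemma}

\begin{proof}
By Cauchy's estimate, the term $x^jy^k$ of the Taylor series of $B$ contributes a rank one operator of norm at most $c\,2^{-j-k}\|f\|_2\|g\|_2$.
\end{proof}

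We next record the outcome of the standard steepest descent analysis \cite{DKMVZ,KMVV,V}. Put $\Theta(\zeta)=\frac23\zeta^{3/2}$ at a soft edge and $\Theta(\zeta)=-2\zeta^{1/2}$ at a hard edge. Let
\[
g(z)=\int\log(z-y)\,\mu(dy),\qquad \theta=\tfrac12(V+l)-g .
\]
On $(-1,1)$ we have $\theta_+(x)=-i\pi\mu([x,1])$. By \eqref{muw}, there is a conformal coordinate $\zeta\sim\lambda w$ near $w=0$ with
\begin{equation}\label{zeta}
\Theta(\zeta)=n\theta=\Theta(\lambda w)\big(1+cw^m+O(w^{m+1})\big),\qquad c\ne0 .
\end{equation}
The last factor is analytic and independent of $N$.

The large argument expansions of the Airy and modified Bessel functions \cite[\S9.7, \S10.40]{DLMF} define a formal series
\[
\Sigma(t)=\id+\sum_{k\text{ odd}}\begin{pmatrix}0&u_k\\v_k&0\end{pmatrix}t^{-k}+\sum_{k\ge2\text{ even}}\begin{pmatrix}u_k&0\\0&v_k\end{pmatrix}t^{-k}.
\]
At a soft edge $u_1=5/72$ and $v_1=-7/72$. At a hard edge with exponent $\alpha$,
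\begin{equation}\label{uv}
\begin{gathered}
u_1=-\frac{4\alpha^2-1}8,\qquad v_1=-\frac{4\alpha^2+3}8,\\
u_2=\frac{(4\alpha^2-1)(4\alpha^2-9)}{128},\qquad v_2=\frac{(4\alpha^2-1)(4\alpha^2+15)}{128}.
\end{gathered}
\end{equation}
If $\alpha=\pm\frac12$, all coefficients other than $v_1$ vanish. Let $\tilde\theta$ and $\widetilde\Sigma$ be the corresponding objects at $-1$, obtained by the reflection $x\mapsto-x$, $w\mapsto1/w$. Set
\[
H_+=w^{-\sigma_3/4}\Sigma(n\theta)w^{\sigma_3/4},\qquad
H_-=w^{-\sigma_3/4}\sigma_1\widetilde\Sigma(n\tilde\theta)\sigma_1w^{\sigma_3/4}.
\]
These are series in $1/n$ whose coefficients are meromorphic at $w=0$ and at $w=\infty$, respectively.

\begin{proposition}\label{RH}
For a regular ensemble there are matrices $R_+,R_-,R_0$ of determinant one, analytic in fixed neighborhoods of $1$, of $-1$ and of a given compact subset of $(-1,1)$, respectively. Each has a uniform asymptotic expansion in powers of $1/n$ beginning with $\id$, and the following hold.

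\noindent{\rm(a)} The coefficients of $R_0$ are Laurent polynomials in $w$, and $R_+H_+=R_0=R_-H_-$ as formal series in $1/n$.

\noindent{\rm(b)} We have $K_N(x,y)=\phi(x)\wedge\phi(y)/(x-y)$, where, with $\psi$ of the appropriate type and $t_N$ a real constant,
\[
\phi=R_+(\zeta/w)^{\sigma_3/4}\psi(\zeta)\ \text{ near }1,\qquad
\phi=R_0|w|^{-\sigma_3/4}\psi\big(n\mu([-1,x])+t_N\big)\ \text{ in the bulk}.
\]

\noindent{\rm(c)} If $1$ is soft, then $K_N(x,x)\le CN^Ce^{-2n\theta(x)}$ for $x\ge1$.
\end{proposition}

\begin{proof}
We check that \eqref{weight} leads to the standard model problems. Let $Y$ solve the Riemann--Hilbert problem for the orthogonal polynomials, with jump $\id+\omega e_{12}$ and $Yz^{-N\sigma_3}\to\id$ at infinity. With $\Gamma=2^{-1/2}\left(\begin{smallmatrix}1&i\\-1&i\end{smallmatrix}\right)$, the Christoffel--Darboux formula gives the stated form of $K_N$ for
\[
\phi=(2\pi)^{-1/2}\sqrt\omega\;\Gamma e^{-nl\sigma_3/2}\,Y\binom10 .
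\]
Put
\[
\widetilde Y=e^{-nl\sigma_3/2}\,Y\big[(z-1)^{\alpha/2}(z+1)^{\beta/2}e^{-n(g-l/2)}\big]^{\sigma_3}.
\]
By the choice of $n$, the bracket is analytic off $[-1,1]$ and $\widetilde Y(\infty)=\id$. After opening lenses, the jumps are $e_{12}-e_{21}$ on $(-1,1)$ and $\id+e^{\pm i\pi\alpha+2n\theta}e_{21}$ on the lips. The jump on $E\cap(1,\infty)$ is $\id+e^{-2n\theta}e_{12}$, and similarly on the left. So the outer parametrix is $\Gamma^{-1}w^{-\sigma_3/4}\Gamma$, with no Szeg\H{o} function.

Near $1$ the parametrix is $\Gamma^{-1}(\zeta/w)^{\sigma_3/4}\Psi(\zeta)e^{n\theta\sigma_3}$. Here $\Psi$ is the Airy model solution of \cite{DKMVZ} or the Bessel model solution of \cite{KMVV}, with rows normalized so that
\begin{equation}\label{model}
\Psi'=U\Psi,\qquad \Psi(\zeta)e^{\Theta(\zeta)\sigma_3}\sim\zeta^{-\sigma_3/4}\Sigma(\Theta(\zeta))\Gamma .
\end{equation}
The parametrix near $-1$ follows by reflection and conjugation by $\sigma_3$; note that $\Gamma\sigma_3=-\sigma_1\Gamma$.

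Divide by the parametrices and conjugate by $\Gamma$. Call the result $R_\pm$ in the two discs and $R_0$ outside. Its jumps on the circles have the expansions $H_\pm$. By regularity, its other jumps are exponentially close to $\id$ in $L^1\cap L^\infty$. The small norm theory of the cited papers gives the full expansions. Their outer coefficients are rational with poles only at $\pm1$, which is (a).

Undoing the transformations gives (b). Near $1$ the model solution contributes the column $\sqrt{2\pi}\,\psi(\zeta)$. In the bulk, with $\varphi=\pi n\mu([x,1])-\pi\alpha/2$,
\[
\phi=\frac1{\sqrt{2\pi}}R_0w_+^{-\sigma_3/4}\Gamma\binom{e^{i\varphi}}{e^{-i\varphi}}
=\frac1{\sqrt\pi}R_0|w|^{-\sigma_3/4}\binom{\cos(\varphi-\pi/4)}{\sin(\varphi-\pi/4)} .
\]
Part (c) follows in the disc from the decay of $\Ai$. Outside the disc it follows from Cauchy's estimate, since $e^{n\theta}\phi$ is a constant matrix times the first column of $\widetilde Y$, which is analytic and bounded there.
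\end{proof}

Finally, a change of variable $x=x(t)$ preserves the form \eqref{K} of a kernel up to the factor
\begin{equation}\label{factor}
\frac{\sqrt{x'(t)x'(u)}\,(t-u)}{x(t)-x(u)} .
\end{equation}
This factor is $1$ for an increasing M\"obius map.

\subsection{Bulk}

\begin{proof}[Proof of Theorem \ref{bulk}]
Let $x_N$ lie in the fixed compact set, and use the variable $t=n\int_{x_N}^xd\mu$. The factor \eqref{factor} is then $1+O(n^{-2})$. A translation of the argument multiplies the sine vector $\psi$ by a rotation matrix $O_N$. Multiplying $\phi$ by a constant matrix of determinant one does not change the kernel. Since $dR_0/dt=O(n^{-2})$, Proposition \ref{RH}(b) lets us replace $\phi$ by
\[
\big(\id+n^{-1}X_N(t)+O(n^{-2})\big)\psi(t),\qquad
X_N(t)=\frac{t\,O_N^{-1}\sigma_3O_N}{2(1-x_N^2)\,\frac{d\mu}{dx}(x_N)} .
\]
The kernel is therefore $K+n^{-1}L_{X_N}+O(n^{-2})$, uniformly on compact subsets of $\mathbb C^2$. Lemma \ref{analytic} and \eqref{trace} give the upper bound.

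For the lower bound, let $T_N$ be any scalings and take $x_N=T_N(0)$. Every subsequence has a further subsequence on which $X_N(t)\to tS$, with $S$ symmetric and nonzero. Since $U$ is antisymmetric, $tS$ is not removable. Apply Lemma \ref{lower} with $t_0=0$. Here and below, a local variable is extended to an increasing coordinate on $E$ in any way.
\end{proof}

\subsection{Soft and hard edges}

We first isolate the influence of the opposite edge, and then find the first nonzero correction. The splitting into positive and nonpositive powers is borrowed from the dressing method for the KdV hierarchy \cite{SW}.

Put $\eps=\lambda^{-1/2}$, so that $1/n$ is a constant times $\eps^\nu$. Let $\xi=\lambda w$, and for a matrix $F(w)$ write
\[
\widehat F(\xi)=\eps^{\sigma_3/2}F(\eps^2\xi)\eps^{-\sigma_3/2}.
\]
Give the monomials $w^je_{ab}$ and $\xi^je_{ab}$ the \textbf{grade} $2j+b-a$. Under $F\mapsto\widehat F$, a monomial of grade $d$ multiplied by $n^{-k}$ acquires the order $\eps^{\nu k+d}$. Monomials with $j\ge1$ have grade at least $1$, and at least $2$ if they are diagonal. Those with $j\le0$ have grade at most $1$. Let $[\,\cdot\,]_+$ keep the terms with $j\ge1$.

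Set $r_*=\nu p_*$ and $r=\nu p=\min\{2m,r_*\}$. In the three columns of the table, $r_*$ equals $\nu+3$, $2\nu+2$ and $\infty$.

\begin{proposition}\label{far}
(Opposite edge) There are formal series $G$ and $Q$ in $1/n$, beginning with $\id$, such that
\begin{equation}\label{GQ}
R_+H_+=G\,Q\,e^{q\Lambda(w)/n}.
\end{equation}
The coefficients of $G$ are polynomials in $1/w$, and those of $Q$ are polynomials in $w$. If $r_*=\infty$, then $Q=\id$ and $q=0$. Otherwise $\widehat Q=\id+\eps^{r_*}Z_*+O(\eps^{r_*+1})$, where for some $c_*\ne0$
\[
Z_*=\begin{cases}
c_*(-7\xi e_{12}+5\xi^2e_{21})+\text{terms of grade}\le2&\text{if $-1$ is soft},\\
c_*\xi\sigma_3+\text{terms of grade}\le1&\text{if $-1$ is hard}.
\end{cases}
\]
\end{proposition}

\begin{proof}
Solving order by order, factor $H_-e^{-q\Lambda(w)/n}=G_-Q$. Here the coefficients of $G_-$ are analytic at $w=\infty$, and $Q=\id+\sum_{k\ge1}Q_kn^{-k}$ with polynomials $Q_k$ vanishing at $0$. By induction $Q_k$ is diagonal for even $k$ and off-diagonal for odd $k$. Put $G=R_-G_-$. Proposition \ref{RH}(a) gives \eqref{GQ}. It also shows that the coefficients of $G=R_0e^{-q\Lambda/n}Q^{-1}$ are Laurent polynomials. Being analytic at infinity, they are polynomials in $1/w$.

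By the grading, $Q_2$ contributes to $\widehat Q$ at order $\eps^{2\nu+2}$ or higher. The $Q_k$ with $k\ge3$ contribute at order $\eps^{3\nu+1}$ or higher. Note that $3\nu+1\ge2\nu+2\ge\nu+3$.

Write $\tilde\theta=\kappa w^{-\nu'/2}(1+\gamma/w+\cdots)$, and let $u_k,v_k$ now be the coefficients of $\widetilde\Sigma$. The coefficient of $1/n$ in $H_-$ is
\[
H_{-,1}=\tilde\theta^{-1}\big(v_1w^{-1/2}e_{12}+u_1w^{1/2}e_{21}\big).
\]
If $-1$ is soft, the reflected form of \eqref{muw} gives
\[
\kappa=\tfrac\pi3\,2^{\bar\nu}h(-1),\qquad \gamma=\tfrac35\big(\bar\nu-2h'(-1)/h(-1)\big).
\]
Thus $q=-u_1\gamma/\kappa$, and
\[
Q_1=[H_{-,1}-q\Lambda]_+=\frac{-7we_{12}+5w^2e_{21}}{72\kappa}.
\]
This has grade $3$, so it contributes at order $\eps^{\nu+3}$. A term of $Q_k$, $k\ge2$, that contributes at the same order has smaller grade.

If $-1$ is hard, then $\kappa=-2^{\bar\nu}\pi h(-1)$ and $q=u_1/\kappa$. So $Q_1=0$. By \eqref{uv} with $\beta$ in place of $\alpha$,
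\[
Q_2=\Big[H_{-,2}-qH_{-,1}\Lambda+\frac{q^2}2w\id\Big]_+
=\frac w{\kappa^2}\begin{pmatrix}v_2-u_1v_1+\frac12u_1^2&0\\0&u_2-\frac12u_1^2\end{pmatrix}
=\frac{4\beta^2-1}{16\kappa^2}\,w\sigma_3 .
\]
This has grade $2$ and contributes at order $\eps^{2\nu+2}$. Again, later terms of the same order have smaller grade. Finally, if $\beta=\pm\frac12$, then $q=0$ and $H_-=\id+v_1(n\tilde\theta\sqrt w)^{-1}e_{12}$ is analytic at infinity. So $Q=\id$.
\end{proof}

\begin{proposition}\label{first}
(First correction) In the coordinate \eqref{eta}, the kernel is
\[
\frac{M_N(x)\psi(x)\wedge M_N(y)\psi(y)}{x-y},\qquad M_N=\id+\eps^rX+O(\eps^{r+1}\log^CN).
\]
Here $M_N$ is analytic with determinant one on the disc $|x|\le3\log N$, and the estimate is uniform there. The matrix $X$ is a traceless polynomial, is independent of $N$, and is not removable.
\end{proposition}

\begin{proof}
\emph{Step 1: the form of the kernel.} Multiply $R_+$ and $G$ on the left by the inverse of the value of $R_+$ at $w=0$. This preserves the kernel and \eqref{GQ}. Now $R_+-\id$ contains only positive powers of $w$, so $\widehat R_+=\id+O(\eps)$.

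Regard $\eta$ and $\zeta$ as functions of $\xi$. Let $\Phi$ be the transfer matrix of $y'=Uy$ from $\eta$ to $\zeta$, so that $\psi(\zeta)=\Phi\psi(\eta)$. It is analytic in $\xi$. In the Bessel case this includes $\xi=0$: along the path $\eta e^t$, with $t$ running from $0$ to $\log(\zeta/\eta)$, the coefficient matrix is a polynomial in $\eta e^t$. By Proposition \ref{RH}(b),
\[
\phi=\lambda^{\sigma_3/4}M\psi(\eta),\qquad M=\widehat R_+\,(\zeta/\xi)^{\sigma_3/4}\,\Phi .
\]
By Taylor's formula and \eqref{zeta}, each factor of $M$ has an expansion in powers of $\eps$ that begins with $\id$ and has polynomial coefficients in $\xi$. On $|\xi|\le4\log N$, the remainder after order $r$ is $O(\eps^{r+1}\log^CN)$. Also $\det M=1$.

\emph{Step 2: the coefficients.} We compute with formal power series in $\eps$ whose coefficients are formal Laurent series in $1/\xi$. By \eqref{model},
\[
F(\xi)=P(\xi)\,\xi^{-\sigma_3/4}e^{\Theta(\xi)\sigma_1},\qquad P(\xi)=\xi^{-\sigma_3/4}\Sigma(\Theta(\xi))\xi^{\sigma_3/4},
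\]
is a formal solution of $F'=UF$. Here $P-\id$ has only terms of negative grade. Taylor's formula gives $\Phi F(\eta)=F(\zeta)$.

The series $\widehat H_+=\xi^{-\sigma_3/4}\Sigma(\Theta(\zeta))\xi^{\sigma_3/4}$, $\widehat R_+$ and $\widehat Q$ belong to our ring, and the exponential in \eqref{GQ} becomes $e^{\delta\Lambda(\xi)}$. Hence $\widehat G$ belongs to the ring too, and
\[
MF(\eta)=\widehat R_+\widehat H_+\,\xi^{-\sigma_3/4}e^{\Theta(\zeta)\sigma_1}
=\widehat G\widehat Q\,e^{\delta\Lambda}\,\xi^{-\sigma_3/4}e^{\Theta(\zeta)\sigma_1}.
\]
Since $\xi^{-\sigma_3/4}\sigma_1\xi^{\sigma_3/4}=\Lambda/\sqrt\xi$, this says
\begin{equation}\label{MB}
MB=\widehat G\widehat Q\,e^{\tau\Lambda},\qquad B=P(\eta)(\xi/\eta)^{\sigma_3/4},\qquad
\tau=\delta+\frac{\Theta(\zeta)-\Theta(\eta)}{\sqrt\xi}.
\end{equation}
The series $\widehat G$, $B$ and $B^{-1}$ contain no positive powers of $\xi$, and $B=P+O(\eps)$.

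The choice \eqref{eta} cancels $\delta$ in $\tau$. Indeed, $(\Theta(\eta)-\Theta(\xi))/\sqrt\xi$ equals $\delta$ at a hard edge, and $\delta+\delta^2/(4\xi)+O(\delta^3)$ at a soft edge. In the latter case $\delta^2=O(\eps^8)$, and either $r\le8$ or $\delta=0$. Put $\chi=\Theta'(\xi)/\sqrt\xi$, so that $\Theta(\xi)/\sqrt\xi=2\xi\chi/\nu$. From \eqref{zeta} and Proposition \ref{far} we get $\widehat Qe^{\tau\Lambda}=\id+\eps^rZ+O(\eps^{r+1})$, where
\[
Z=1_{\{r=2m\}}\frac{2c}\nu\,\xi^{m+1}\chi\Lambda+1_{\{r=r_*\}}Z_*+\text{terms of negative grade}.
\]
By \eqref{MB},
\[
\widehat GB^{-1}=MB\big(\widehat Qe^{\tau\Lambda}\big)^{-1}B^{-1}=M-\eps^rPZP^{-1}+O(\eps^{r+1}).
\]
The left side has no positive powers of $\xi$, and the coefficients of $M$ are polynomials. Therefore
\[
M(\xi)-M(0)=\eps^rX(\xi)+O(\eps^{r+1}),\qquad X=[PZP^{-1}]_+ .
\]
Take $M_N=M(0)^{-1}M$, viewed as a function of $\eta$. Step 1 and \eqref{factor} give the stated kernel and estimate. The matrix $X$ is traceless because $\det M_N=1$.

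\emph{Step 3: $X$ is not removable.} The matrices $X$ and $PZP^{-1}$ agree in all grades $\ge2$. Suppose first that $r=2m$. The equation $F'=UF$ reads
\[
\chi P\Lambda P^{-1}=U+\frac{P\sigma_3P^{-1}}{4\xi}-P'P^{-1}=U+\frac{\sigma_3}{4\xi}+\text{terms of grade}<-2 .
\]
If $Z_*$ is present, then $2m=r_*\ge4$, which exceeds all grades in $Z_*$. As $U$ is off-diagonal, the diagonal part of $X$ in grade $2m$ is $\frac c{2\nu}\xi^m\sigma_3$. This violates \eqref{test}.

Now suppose that $r=r_*<2m$. Then $X$ and $Z_*$ have the same terms of top grade. If $-1$ is hard, $X_{11}$ is not constant. If $-1$ is soft, $[\xi]X_{12}=-7c_*$ differs from $[\xi^2]X_{21}=5c_*$. Either way \eqref{test} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}]
Note that $\eps^r\asymp N^{-p}$. By Proposition \ref{first}, the kernel in the coordinate $\eta$ differs from $K$ by $\psi(x)\wedge B_N(x,y)\psi(y)$, where
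\[
B_N(x,y)=\frac{M_N(x)^{-1}M_N(y)-\id}{x-y}=\eps^r\,\frac{X(y)-X(x)}{x-y}+O(\eps^{r+1}\log^CN).
\]
By the maximum principle this holds uniformly for complex $|x|,|y|\le2\log N$. The main term gives $\eps^rL_X$, and $L_X$ is a fixed finite rank operator on $L^2(I)$. Since $\psi\in L^2(I)$, Lemma \ref{analytic} bounds the remainder. So the difference of the kernels has trace norm $O(\eps^r)$ on $I\cap(-\infty,\log N]$, and on each of its subsets.

At a soft edge we must also treat the points beyond $\log N$. We have $n\theta\asymp(\log N)^{3/2}$ at $x=\eta^{-1}(\log N)$. Proposition \ref{RH}(c), regularity and the growth of $V$ show that the expected number of eigenvalues to the right of this point is smaller than every power of $1/N$. The same holds for the Airy process on $(\log N,\infty)$. Now \eqref{trace} gives the upper bound.

Suppose that scalings $T_N$ have error $o(N^{-p})$ on intervals along a subsequence. Fix $t_0$ in the interior of $I$. The expected number of eigenvalues to the right of $T_N(t_0)$ tends to $\int_{t_0}^{\sup I}\rho$. By the upper bound, the expected number to the right of $\eta^{-1}(t)$ tends to $\int_t^{\sup I}\rho$ for each $t\in I$. This limit is strictly decreasing in $t$, so $\eta(T_N(t_0))\to t_0$. Lemma \ref{lower} with $\eps_N=\eps^r$ gives a contradiction.
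\end{proof}

\subsection{The classical ensembles}

\begin{proof}[Proof of Theorem \ref{classical}]
The GUE corresponds to $V=2x^2$ on $\mathbb R$. The LUE hard edge corresponds to $V=2(1-x)$ on $(-\infty,1]$. Both have constant $h$, so Theorems \ref{bulk} and \ref{edge} apply with $m=1$.

At the LUE and JUE soft edges the parameters vary with $N$. The upper bounds are \cite[Theorems 2.5 and 2.6]{CT}. We obtain the expansion needed for Lemma \ref{lower} from a differential equation.

\emph{Step 1: a normal form.} Write $K_N=\phi(x)\wedge\phi(y)/(x-y)$, where $\phi$ is a multiple of the pair of weighted orthonormal polynomials of degrees $N$ and $N-1$. The classical differentiation formulas \cite{TW} read $\varpi\phi'=\mathcal A\phi$, with $\mathcal A(x)$ real, traceless and of degree one. For the LUE and the JUE respectively,
\begin{align*}
\varpi&=x,&-\det\mathcal A&=\tfrac14x^2-(N+\tfrac a2)x+\tfrac14a^2,\\
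\varpi&=1-x^2,&-\det\mathcal A&=(N+\tfrac{a+b}2)^2(x^2-1)+\tfrac12a^2(1+x)+\tfrac12b^2(1-x).
\end{align*}
Write this quadratic as $k(x-x_-)(x-x_+)$, with $x_-<x_+$ in $E$. Under our hypotheses $x_\pm$, divided by $N$ for the LUE, have distinct limits, and the larger limit is interior to $E$. For this proof put
\[
w=\frac{x-x_+}{x-x_-},\qquad \lambda^3=\frac{k(x_+-x_-)^4}{\varpi(x_+)^2}\asymp N^2,\qquad \xi=\lambda w .
\]
With $B_\pm=(x_+-x_-)\mathcal A(x_\pm)/\varpi(x_+)$, the system becomes
\[
\frac{d\phi}{dw}=f\,(B_+-wB_-)\phi,\qquad f=\prod_{i=1}^3(1-k_iw)^{-1}.
\]
Each zero $e$ of $\varpi$ supplies $k_i=(e-x_-)/(e-x_+)\in[0,C]$, and the remaining $k_i$ equal $1$. The matrices $B_\pm$ are nilpotent, and $-\det(B_+-wB_-)=\lambda^3w$. So in a suitable real basis $B_+=\lambda e_{12}$ and $B_-=-\lambda^2e_{21}$. The change of basis multiplies the kernel by a constant. We arrive at
\[
\frac{d\phi}{d\xi}=f\Lambda\phi,\qquad f=1+\eps_N\xi+O(\eps_N^2\xi^2),\qquad \eps_N=\frac{k_1+k_2+k_3}\lambda\asymp N^{-2/3}.
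\]
For $\xi>0$ we have $(\phi_1\phi_2)'=f(\phi_2^2+\xi\phi_1^2)>0$, and $\phi$ tends to $0$ at the right end of $E$. Hence $\phi_1\phi_2<0$ there.

\emph{Step 2: the expansion.} The matrix
\[
X=\tfrac25\xi^2\Lambda+\tfrac1{10}(\xi\sigma_3+e_{21})
\]
satisfies $X'+X\Lambda-\Lambda X=\xi\Lambda$, and it is not removable by \eqref{test}. Let $L=\log N$. On $[-L,L]$, the vector $\tilde\phi=(\id+\eps_NX)^{-1}\phi$ solves $\tilde\phi'=(\Lambda+O(\eps_N^2L^C))\tilde\phi$.

Write $\tilde\phi=y_1(\Ai,\Ai')+y_2(\Bi,\Bi')$ and $W(\xi)=\exp(\frac43\max\{\xi,0\}^{3/2})$. The Airy asymptotics give
\[
|y_1'|+W|y_2'|\le C\eps_N^2L^C\big(|y_1|+W|y_2|\big).
\]
Together with $\phi_1\phi_2<0$, they also give $W(L)|y_2(L)|\le C|y_1(L)|$. Integrate downward from $L$, using that $W$ is nondecreasing. This yields $|y_1|+W|y_2|\le C|y_1(L)|$ on $[-L,L]$, and then, on compact sets,
\[
\frac{y_1}{y_1(L)}=1+O(\eps_N^2L^C),\qquad \frac{y_2}{y_1(L)}=O\big(W(L)^{-1}+\eps_N^2L^C\big).
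\]
Thus $\tilde\phi/y_1(L)=\psi+o(\eps_N)$ locally uniformly, and also in $C^1$ by the differential equation. The kernel in the variable $\xi$ is therefore $c_N(K+\eps_NL_X+o(\eps_N))$ for some constants $c_N$.

\emph{Step 3: conclusion.} The scalings of \cite{EK,J} used in \cite{CT} have center $x_++O((x_+-x_-)/N)$ and scale asymptotic to $(x_+-x_-)/\lambda$. So they agree with $\xi$ up to $o(1)$ on compact sets. The upper bounds then show that the expected counts of intervals and of right half-lines in $\xi$ converge to those of the Airy process. This forces $c_N\to1$. As in the proof of Theorem \ref{edge}, it also gives $\xi(T_N(t_0))\to t_0$ for any scalings whose error tends to zero. Lemma \ref{lower} completes the proof.
\end{proof}

\end{document}
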